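\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title[Necessity of commutation in mean-field linear-quadratic games]{Necessity of the commutation condition in mean-field linear-quadratic games with normalized gains and random weights}
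\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a nonzero-sum mean-field linear-quadratic stochastic differential game with bounded random state coefficients and constant gain matrices $K^1,\dots,K^m$, normalized by $\sum_iK^i=I$. Fix the horizon and the state coefficients. We prove that an open-loop Nash equilibrium exists for all bounded random monotone weights, all initial states and all additive terms if and only if the drift, volatility and mean-field matrices commute with every $K^i$ almost everywhere. Thus, for normalized gains, the commutation hypothesis in the existence theorem of Chen, Djehiche and Hamad\`ene cannot be weakened. When it fails, equilibria can be destroyed by monotone weights which agree between the players up to a factor $1+\varepsilon$. The proof constructs nonzero solutions of a mean-field system with $m$ forward equations and one backward equation.
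\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $m$ players steer the $\R^n$-valued state
\begin{equation}\label{state}
X^u_t=x+\int_0^t\Big\{A_sX^u_s+D_s\E[X^u_s]+\sum_{i=1}^mC^iu^i_s+\beta_s\Big\}ds+\int_0^t\{\sigma_sX^u_s+\alpha_s\}dW_s,\quad t\le T,
\end{equation}
where $W$ is a one-dimensional Brownian motion and $A,D,\sigma,\alpha,\beta$ are bounded random coefficients. Player $i$ chooses an open-loop control $u^i$ to minimize
\begin{equation}\label{cost}
\begin{aligned}
J_i(u)=\frac12\E\Big[&X^u_T\cdot Q^iX^u_T+\E[X^u_T]\cdot R^i\E[X^u_T]\\
&+\int_0^T\big\{X^u_s\cdot M^i_sX^u_s+\E[X^u_s]\cdot\Gamma^i_s\E[X^u_s]+u^i_s\cdot N^iu^i_s\big\}ds\Big].
\end{aligned}
\end{equation}
The \emph{weights} $Q^i,R^i,M^i,\Gamma^i$ are symmetric and non-negative. The matrices $C^i$ and $N^i$ are constant, and $N^i$ is symmetric positive definite. We call $K^i:=C^i(N^i)^{-1}(C^i)^\top$ the \emph{gain} of player $i$. We put $\bar Q:=\sum_iK^iQ^i$ and define $\bar R,\bar M,\bar\Gamma$ in the same way.

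Chen, Djehiche and Hamad\`ene \cite[Theorem 3.3]{CDH} obtain a Nash equilibrium point (NEP) on any horizon from three kinds of hypotheses (we take $\Gamma^i=0$ here; see Remark \ref{rem-gamma}):
\begin{itemize}
\item \emph{monotonicity}: $x\cdot\bar Qx\ge\eta_1|x|^2$ and $x\cdot\bar M_tx\ge\eta_2|x|^2$ for some $\eta_1,\eta_2>0$;
\item \emph{commutation}: $A_t$, $D_t$ and $\sigma_t$ commute with every $K^i$;
\item \emph{smallness} of $D$ and $\bar R$.
\end{itemize}
Commutation is what makes the combination $\sum_iK^ip^i$ of the adjoint processes satisfy a closed equation, to which the monotonicity method of \cite{HP,PW} applies. This reduction goes back to Hamad\`ene \cite{H98,H99}; see also \cite{Wu}. The hypothesis is very restrictive. For $m\ge3$ generic gains with sum $I$, it allows only scalar matrices $A_t,D_t,\sigma_t$. One may therefore suspect that it comes from the method, and that small commutators or a short horizon would do instead.

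The literature that we know does not settle this. The $L^2$-monotonicity theory of mean-field backward-forward equations \cite{BYZ,ARY,TY} gives ways of dispensing with smallness, but it provides sufficient conditions only. For an individual game, existence of a NEP has been characterized by the invertibility of a matrix in the deterministic case \cite{En}, and by the solvability of a backward-forward system in the stochastic case \cite{SY}. A Riccati approach to mean-field games of this type is given in \cite{MP}. Games without equilibrium are classical \cite{Ei}, and one is given in \cite[Example 3.4]{CDH}. In the latter, commutation holds and monotonicity fails, since $\bar Q$ has the eigenvalue $-1$.

We show that commutation is necessary. Assume that $\sum_iK^i=I$, and fix $T$ and the processes $A,D,\sigma$. Then a NEP exists for all monotone weights and all $(x,\alpha,\beta)$ if and only if commutation holds $dt\otimes d\bP$-a.e.\ (Theorem \ref{main}). The coefficients need only be bounded and progressively measurable. Any nonzero commutator, on any set of positive measure and for any horizon, allows us to find bounded random weights with
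\[
Q^1=\dots=Q^m,\qquad R^i=\Gamma^i=0,\qquad M^i\le(1+\varepsilon)M^j\quad\text{for all }i,j,
\]
and with $\eta_1,\eta_2$ as large as we wish, for which there is no NEP unless $(x,\alpha,\beta)$ lies in a hyperplane. By contrast, if the weights of all players coincide, a NEP exists whatever $A,D,\sigma$ are. We also show that the monotonicity condition on the running weights $M^i$ is maximal among cone conditions that allow a common cost to be added.

The normalization $\sum_iK^i=I$ holds, for instance, when each player controls her own block of coordinates at unit cost. Whenever $\sum_iK^i$ is invertible, it can be reached by a linear change of state. This change alters the scalar product in which monotonicity is measured, and without some normalization the converse is false (Remark \ref{rem-norm}).

The proof first chooses a candidate solution of a dual system and then fits the weights to it. This way of producing counterexamples is familiar from the converse of the small gain theorem in robust control \cite{ZDG}. Here the weights must be bounded and adapted, so the candidate has to be uniformly non-degenerate on a set which enters its own definition. We break this circle with a probabilistic version of a standard fact: a graph of large average degree contains a subgraph of large minimum degree \cite[Proposition 1.2.2]{Di}.

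Section 2 introduces the dual system and constructs its nonzero solutions. Section 3 derives the characterization for the game and ends with an explicit two-player example with constant coefficients.

\section{A homogeneous mean-field backward-forward system}

Let $(\F_t)_{t\le T}$ be the completed natural filtration of $W$, and write $\E_t:=\E[\,\cdot\,|\F_t]$. All processes are progressively measurable. We denote by $\cH$ the Hilbert space of square-integrable $\R^n$-valued processes, with $\langle v,v'\rangle:=\E\int_0^Tv_t\cdot v'_t\,dt$ and norm $\|\cdot\|$. For matrices, $|B|$ is the operator norm, $[B,K]:=BK-KB$, and $\le$ is the order of symmetric matrices. The supremum norm of a bounded process is $\|\cdot\|_\infty$.

Throughout, $T>0$ and the bounded $\R^{n\times n}$-valued processes $A,D,\sigma$ are fixed. By \emph{weights} we mean bounded symmetric non-negative matrices of the following types: $Q^i$ is $\F_T$-measurable, $M^i$ is a process, $R^i$ is constant and $\Gamma^i$ is a deterministic function of time. We use two assumptions:
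\begin{itemize}
\item[(N)] $\sum_{i=1}^mK^i=I$.
\item[(C)] $[A_t,K^i]=[D_t,K^i]=[\sigma_t,K^i]=0$ for all $i$, $dt\otimes d\bP$-a.e.
\end{itemize}
Assumption (N) is in force in this section. It implies $|K^i|\le1$.

For $v\in\cH$, let $\cL v$ be the solution $U$ of
\[
dU_t=\{A_tU_t+D_t\E[U_t]+v_t\}dt+\sigma_tU_t\,dW_t,\qquad U_0=0.
\]
The map $\cL$ is linear, and $\E[\sup_t|(\cL v)_t|^2]\le c\|v\|^2$. We study the system
\begin{equation}\label{dual}
\left\{\begin{aligned}
\xi^i&=\cL(K^iY),\qquad i=1,\dots,m,\\
-dY_t&=\Big\{A_t^\top Y_t+\sigma_t^\top Z_t+\E[D_t^\top Y_t]-\sum_i\big(M^i_t\xi^i_t+\Gamma^i_t\E[\xi^i_t]\big)\Big\}dt-Z_t\,dW_t,\\
Y_T&=-\sum_i\big(Q^i\xi^i_T+R^i\E[\xi^i_T]\big),
\end{aligned}\right.
\end{equation}
where $Y$ is continuous, $\E[\sup_t|Y_t|^2]<\infty$ and $Z\in\cH$. It is the transpose of the equilibrium system of \cite{CDH}, which has one forward and $m$ backward equations.

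\begin{theorem}[Existence of nonzero solutions]\label{thm-dual}
Assume {\rm(N)}, and let $\lambda_0\ge2\max\{1,\|A+A^\top+\sigma^\top\sigma\|_\infty\}$. Put $Q^i=\lambda_0I$ and $R^i=\Gamma^i=0$ for all $i$.
\begin{itemize}
\item[(a)] Suppose that {\rm(C)} fails. For every $\varepsilon>0$ there are weights $M^i$ with
\begin{equation}\label{close}
M^i_t\le(1+\varepsilon)M^j_t\ \text{ for all }i,j,\qquad x\cdot\bar M_tx\ge\lambda_0|x|^2\ \text{ for all }x,
\end{equation}
for which \eqref{dual} has a solution with $Y\neq0$.
\item[(b)] Let $F^1,\dots,F^m\ge0$ be constant symmetric matrices such that $y\cdot\sum_iK^iF^iy<0$ for some $y$. Whether or not {\rm(C)} holds, there are bounded processes $S_t\ge\lambda_0I$ and $\theta_t\in[0,\infty)$ such that \eqref{dual}, with $M^i_t=S_t+\theta_tF^i$, has a solution with $Y\ne0$.
\end{itemize}
\end{theorem}

\subsection{Three lemmas}

For $\bx=(x^1,\dots,x^m)\in(\R^n)^m$ we write $x:=\sum_ix^i$. Given a set $\fF$ of $m$-tuples of symmetric matrices, let
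\[
\cO(\fF):=\Big\{\bx:\ x\cdot\sum_iF^ix^i<0\ \text{ for some }F\in\fF\Big\}.
\]
On this set, weights can be fitted to any prescribed value of $\sum_iM^ix^i$.

\begin{lemma}\label{lem-fit}
Let $\cK\subset\cO(\fF)$ be compact and let $f\in\R^n$. There are $\theta>0$ and bounded Borel maps $F$ and $S$ on $\cK$, with $F(\bx)\in\fF$ and $S(\bx)$ symmetric non-negative, such that
\[
\sum_i\big(S(\bx)+\theta F^i(\bx)\big)x^i=f\qquad\text{for all }\bx\in\cK.
\]
\end{lemma}

\begin{proof}
By compactness, $\cK\subset\cO(\fF')$ for a finite list $\fF'\subset\fF$. Let $F(\bx)$ be the first element of $\fF'$ that minimizes $x\cdot\sum_iF^ix^i$. The minimum is continuous and negative on $\cK$. Hence, for $\theta$ large, $g:=f-\theta\sum_iF^i(\bx)x^i$ satisfies $g\cdot x\ge1$ on $\cK$. Take $S(\bx):=gg^\top/(g\cdot x)$, so that $S(\bx)x=g$.
\end{proof}

Let $\fF_\varepsilon$ be the convex cone of tuples $F$ such that $0\le F^i\le(1+\varepsilon)F^j$ for all $i,j$ and the symmetric part of $\sum_iK^iF^i$ is non-negative. By (N), it contains $(S,\dots,S)$ for every $S\ge0$. No point of the form $(K^ix)_i$ belongs to $\cO(\fF_\varepsilon)$. The next lemma says that a commutator pushes some of these points into it.

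\begin{lemma}\label{lem-alg}
Let $B\in\R^{n\times n}$ satisfy $[B,K^j]\ne0$ for some $j$. There are a unit vector $y$ and $r\in(0,1)$ with the following property. If $\rho,\kappa>0$ and
\begin{equation}\label{near}
|x-\rho y|\le r\rho,\qquad\big|x^i-K^ix-\kappa[B,K^i]y\big|\le r\kappa\quad\text{for all }i,
\end{equation}
then $\bx\in\cO(\fF_\varepsilon)$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
Write $\Pi_y$ for the orthogonal projection onto $y^\perp$, and put $B_i:=[B,K^i]$.

\smallskip
\noindent(i) \underline{Choice of $y$}. For $|y|=1$, consider the vectors $\mathbf k:=(\Pi_yK^iy)_i$ and $\mathbf b:=(\Pi_yB_iy)_i$ of $(\R^n)^m$. We have
\[
\mathbf k\cdot\mathbf b=\sum_i\big\{y\cdot K^iB_iy-(y\cdot K^iy)(y\cdot B_iy)\big\}.
\]
The mean of the $i$-th term over the unit sphere is
\[
\frac{\operatorname{tr}(K^iB_i)}{n}-\frac{\operatorname{tr}K^i\operatorname{tr}B_i+2\operatorname{tr}(K^iB_i)}{n(n+2)}.
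\]
This is zero, because $\operatorname{tr}B_i=\operatorname{tr}(K^iB_i)=0$. So $\mathbf k\cdot\mathbf b\ge0$ on a set of positive measure.

The matrix $K^j$ is not scalar, and neither is the nonzero traceless matrix $B_j$. Their eigenvectors therefore form a null set, and $\mathbf k,\mathbf b\neq0$ for almost every $y$. Fix $y$ with $\mathbf k,\mathbf b\ne0$ and $\mathbf k\cdot\mathbf b\ge0$, and set $(w_i)_i:=\mathbf k+\mathbf b$. Then
\[
w_i\perp y,\qquad\sum_iw_i\cdot K^iy>0,\qquad\sum_iw_i\cdot B_iy>0.
\]
By continuity, if $r$ is small and \eqref{near} holds, the vectors $w'_i:=\Pi_xw_i$ satisfy $\sum_iw'_i\cdot K^ix>0$ and $\sum_iw'_i\cdot(x^i-K^ix)>0$.

\smallskip
\noindent(ii) \underline{Choice of the tuple}. Since $\cO(\fF_\varepsilon)$ is a cone, we may assume $|x|=1$. Choose $a$ with
\[
0<\sum_iw'_i\cdot K^ix<a<\sum_iw'_i\cdot x^i,
\]
and put $F^i:=a\,xx^\top-w'_ix^\top-x(w'_i)^\top+L\,\Pi_x$. Then $F^ix=ax-w'_i$, so that
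\[
x\cdot F^ix=a,\qquad x\cdot\sum_iK^iF^ix=a-\sum_iw'_i\cdot K^ix>0,\qquad x\cdot\sum_iF^ix^i=a-\sum_iw'_i\cdot x^i<0.
\]
Consider the matrices $F^i$, $(1+\varepsilon)F^{i'}-F^i$ and the symmetric part of $\sum_iK^iF^i$. By (N), each has the form $H+L\Pi_x$ or $H+\varepsilon L\Pi_x$, where $H$ does not depend on $L$ and $x\cdot Hx>0$. Taking Schur complements (Finsler's lemma), we see that all of them are positive definite for large $L$. Thus $F\in\fF_\varepsilon$.
\end{proof}

The third lemma is the analogue of the graph-theoretic fact mentioned in the introduction.

\begin{lemma}\label{lem-core}
Let $t_0<t_1\le T$ and put $\cT\zeta:=(t_1-t_0)^{-1}\int_{t_0}^{t_1}\E_s[\zeta]\,ds$. Let $\Omega_0\in\F_{t_0}$ have positive probability, and let the random variable $\zeta$ satisfy $0\le\zeta\le\mathbf 1_{\Omega_0}$ and $\E[\zeta]\ge p\,\bP(\Omega_0)$, where $p>0$. Then there is $\Omega_1\in\F_{t_1}$ such that $\zeta':=\zeta\mathbf 1_{\Omega_1}$ satisfies
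\[
\cT\zeta'\ge p/4\ \text{ a.s.\ on }\Omega_1,\qquad\E[\zeta']\ge p^2\,\bP(\Omega_0)/2.
\]
\end{lemma}

\begin{proof}
The operator $\cT$ is bounded, self-adjoint and non-negative on $L^2(\Omega)$. Put $q(\zeta):=\E[\zeta\,\cT\zeta]$. This is the average over $s$ of $\E[(\E_s[\zeta])^2]$. As $\E_s[\zeta]$ vanishes outside $\Omega_0$, the Cauchy--Schwarz inequality gives
\[
q(\zeta)\ge\E[\zeta]^2/\bP(\Omega_0)\ge p\,\E[\zeta].
\]
Let $\zeta_0:=\zeta$ and $\zeta_{j+1}:=\zeta_j\mathbf 1_{\{\cT\zeta_j\ge p/4\}}$. By convexity of $q$,
\[
q(\zeta_j)-q(\zeta_{j+1})\le2\E[(\zeta_j-\zeta_{j+1})\cT\zeta_j]\le\frac p2\,\E[\zeta_j-\zeta_{j+1}].
\]
Set $\Omega_1:=\bigcap_j\{\cT\zeta_j\ge p/4\}\in\F_{t_1}$. Then $\zeta_j\to\zeta'$ in $L^2$, so $\cT\zeta'\ge p/4$ on $\Omega_1$. Summing over $j$ and using $\cT\zeta'\le1$, we obtain $\E[\zeta']\ge q(\zeta')\ge\frac p2\E[\zeta]$.
\end{proof}

\subsection{The system with a common weight and a localized source}

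Call $t_0\in(0,T)$ \emph{regular} if
\begin{equation}\label{leb}
\lim_{h\downarrow0}\frac1h\int_{t_0}^{t_0+h}\E\big[|A_t-A_{t_0}|^2+|D_t-D_{t_0}|^2+|\sigma_t-\sigma_{t_0}|^2\big]dt=0.
\end{equation}
Almost every $t_0$ is regular, by Lebesgue's differentiation theorem for bounded maps into the separable space $L^2(\Omega,\F_T,\bP)$.

Fix a regular $t_0$, a unit vector $y$, and $\lambda_0$ as in Theorem \ref{thm-dual}. For $0<h\le\min\{1,t_0,(T-t_0)/2\}$, put $t_1:=t_0+h$, $t_2:=t_0+2h$ and
\[
\Lambda_t:=\lambda_0+h^{-6}(t_0-t)^+,\qquad M^0_t:=(\Lambda_t^2-\dot\Lambda_t)I-\Lambda_t(A_t+A_t^\top+\sigma_t^\top\sigma_t).
\]
The process $M^0$ is bounded, and $M^0_t\ge\frac12\Lambda_t^2I\ge\lambda_0I$. Its size before $t_0$ will make that part of the time interval negligible. For a progressively measurable set $G\subset[t_1,t_2]\times\Omega$, let $\varphi:=h^{-1}\mathbf 1_G\,y$ and consider
\begin{equation}\label{team}
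\left\{\begin{aligned}
\xi&=\cL Y,\qquad Y_T=-\lambda_0\xi_T,\\
-dY_t&=\big\{A_t^\top Y_t+\sigma_t^\top Z_t+\E[D_t^\top Y_t]-M^0_t\xi_t+\varphi_t\big\}dt-Z_t\,dW_t.
\end{aligned}\right.
\end{equation}
This system has a solution. Indeed, by the Riesz theorem there is $z\in\cH$ such that $\xi:=\cL z$ satisfies
\begin{equation}\label{riesz}
\langle z,v\rangle+\langle M^0\xi,\cL v\rangle+\lambda_0\E[\xi_T\cdot(\cL v)_T]=\langle\varphi,\cL v\rangle\qquad\text{for all }v\in\cH.
\end{equation}
Given $\xi$, the backward equation is a Lipschitz mean-field BSDE with square-integrable data, so it has a unique solution $(Y,Z)$ \cite{BLP}. It\^o's formula for $Y\cdot\cL v$ gives \eqref{riesz} with $\langle Y,v\rangle$ in place of $\langle z,v\rangle$. Hence $Y=z$.

We put
\[
\xi^i:=\cL(K^iY),\qquad\Delta^i:=\xi^i-K^i\xi.
\]
By (N), $\sum_i\xi^i=\xi$. For $t\in[t_0,t_2]$ we also put
\[
\mu_t:=\E_t\Big[\frac1h\int_t^T\mathbf 1_G(s)\,ds\Big]\in[0,1],\qquad\rho_t:=\int_{t_0}^t\mu_s\,ds.
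\]
Since $G$ will be chosen last, we need error bounds that do not involve it. We write $U_t=o(h^k)$ if $|U_t|\le h^ke^h_t$ on $[t_0,t_2]$, where $e^h$ is a progressively measurable process \emph{which does not depend on $G$} and $\sup_{t_0\le t\le t_2}e^h_t\to0$ in probability as $h\to0$.

\begin{proposition}\label{prop-exp}
For every $i$,
\begin{align}
\xi^i_t&=\rho_tK^iy+o(h),\label{exp0}\\
\Delta^i_t&=\Big(\int_{t_0}^t\mu_s(W_t-W_s)\,ds\Big)[\sigma_{t_0},K^i]y+o(h^{3/2}).\label{exp1}
\end{align}
If $[\sigma,K^i]=0$ $dt\otimes d\bP$-a.e., then
\begin{equation}\label{exp2}
\Delta^i_t=\Big(\int_{t_0}^t\rho_s\,ds\Big)[A_{t_0},K^i]y+\Big(\int_{t_0}^t\E[\rho_s]\,ds\Big)[D_{t_0},K^i]y+o(h^2).
\end{equation}
\end{proposition}

\begin{proof}
The constants $c$ below do not depend on $h$ or $G$. Let $\Phi$ solve $d\Phi_t=A_t\Phi_t\,dt+\sigma_t\Phi_t\,dW_t$ with $\Phi_0=I$. Put $\Phi_{t,s}:=\Phi_t\Phi_s^{-1}$ and $\Theta_t:=\sup_{s\le s'\le t}|\Phi_{s',s}|\ge1$. By the standard estimates for linear equations, $\Theta_T$ has finite moments of all orders, and $\E_s[|\Phi_{t,s}-I|]\le c\sqrt{t-s}$ for $s\le t$.

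\smallskip
\noindent(i) \underline{Energy estimate}. Let $\nu:=\sup_{t\le t_2}\E[|\xi_t|^2]^{1/2}$. Taking $v=Y$ in \eqref{riesz} gives
\[
\|Y\|^2+\tfrac12\|\Lambda\xi\|^2\le\langle\varphi,\xi\rangle\le\nu.
\]
Since $\Lambda_t\ge h^{-1}$ for $t\le t_0-h$, it follows that $\E\int_0^{t_2}|\xi_t|^2dt\le2h^2\nu+3h\nu^2$. It\^o's formula and Gronwall's lemma give $\nu^2\le c\,\E\int_0^{t_2}|\xi_t||Y_t|\,dt$. Hence $\nu^4\le c\nu(h^2\nu+h\nu^2)$, which implies $\nu\le ch$. Consequently $g_t:=\E[D_t^\top Y_t]-\Lambda_tD_t\E[\xi_t]$ is bounded in norm by the deterministic function
\[
\gamma_t:=\|D\|_\infty\E\big[|Y_t|+\Lambda_t|\xi_t|\big],\qquad\text{with}\qquad\int_0^T\gamma_t\,dt\le c\sqrt h.
\]

\smallskip
\noindent(ii) \underline{Pathwise estimates for $Y$}. Put $\psi:=Y+\Lambda\xi$ and $\chi:=Z+\Lambda\sigma\xi$. By the choice of $M^0$,
\[
-d\psi_t=\big\{(A_t^\top-\Lambda_tI)\psi_t+\sigma_t^\top\chi_t+\varphi_t+g_t\big\}dt-\chi_t\,dW_t,\qquad\psi_T=0.
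\]
With $e(s,t):=\exp(-\int_s^t\Lambda_{s'}\,ds')$, variation of constants gives
\begin{equation}\label{voc}
\psi_s=\E_s\int_s^Te(s,t)\,\Phi_{t,s}^\top(\varphi_t+g_t)\,dt,\qquad
\xi_t=\int_0^te(s,t)\,\Phi_{t,s}\big(\psi_s+D_s\E[\xi_s]\big)ds.
\end{equation}
The first formula shows that $|\psi_s|$ is bounded by the deterministic function
\[
\bar\psi_s:=c\int_s^Te(s,t)\big(h^{-1}\mathbf 1_{[t_1,t_2]}(t)+\gamma_t\big)dt.
\]
For $s\le t\wedge t_0$ we have $e(s,t)\le\exp(-h^{-6}(t\wedge t_0-s)^2/2)$. So $\int_0^{t\wedge t_0}e(s,t)\,ds\le2h^3$ for every $t$, and therefore $\int_0^{t_0}\bar\psi_s\,ds\le ch^3$.

The second formula and Gronwall's lemma now give $|\E[\xi_t]|\le ch^3$ for $t\le t_0$. Since $\int_s^{t_0}\Lambda_te(s,t)\,dt\le1$, the same formula gives $\int_0^{t_0}\Lambda_t|\xi_t|\,dt\le c\,\Theta_{t_0}h^3$.

On $[t_0,t_2]$ we have $\Lambda=\lambda_0$. There, \eqref{voc} and step (i) give $|\psi_t-\mu_ty|\le c\sqrt h$ and then $|\xi_t|\le c\,\Theta_th$. As $Y=\psi-\Lambda\xi$, we conclude that
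\begin{equation}\label{Yest}
\int_0^{t_0}|Y_t|\,dt\le c\,\Theta_{t_0}h^3,\qquad|Y_t-\mu_ty|\le c\,\Theta_t\sqrt h\quad\text{for }t\in[t_0,t_2].
\end{equation}

\smallskip
\noindent(iii) \underline{Expansion of $\xi^i$}. We have
\begin{equation}\label{xii}
\xi^i_t=\int_0^t\Phi_{t,s}\big(K^iY_s+D_s\E[\xi^i_s]\big)ds.
\end{equation}
By \eqref{Yest} and Gronwall's lemma, $|\E[\xi^i_t]|\le ch^3$ for $t\le t_0$, and $|\E[\xi^i_t]|\le ch$ for $t\le t_2$. Inserting these bounds in \eqref{xii}, we get, for $t\in[t_0,t_2]$,
\[
|\xi^i_t-\rho_tK^iy|\le c\,\Theta_t^2h^{3/2}+\int_{t_0}^t|\Phi_{t,s}-I|\,ds.
\]
This proves \eqref{exp0}. The right-hand side has expectation at most $ch^{3/2}$. Hence
\begin{equation}\label{means}
\begin{aligned}
|\E[\xi_t]|+|\E[\Delta^i_t]|&\le ch^3&&\text{on }[0,t_0],\\
|\E[\xi_t]-\E[\rho_t]y|+|\E[\Delta^i_t]|&\le ch^{3/2}&&\text{on }[t_0,t_2].
\end{aligned}
\end{equation}

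\smallskip
\noindent(iv) \underline{Expansion of $\Delta^i$}. From \eqref{xii} and its sum over $i$,
\[
\Delta^i_t=\int_0^t[\Phi_{t,s},K^i]\big(Y_s+D_s\E[\xi_s]\big)ds+\int_0^t\Phi_{t,s}\big([D_s,K^i]\E[\xi_s]+D_s\E[\Delta^i_s]\big)ds.
\]
By \eqref{means}, \eqref{leb} and the continuity of $\Phi$, the second integral equals
\[
\Big(\int_{t_0}^t\E[\rho_s]\,ds\Big)[D_{t_0},K^i]y+o(h^2).
\]
In particular it is $o(h^{3/2})$. By \eqref{Yest} and \eqref{means}, the first integral differs from $\int_{t_0}^t\mu_s[\Phi_{t,s},K^i]y\,ds$ by at most
\begin{equation}\label{err}
c\,\Theta_t^2h^3+c\,\Theta_th^{3/2}\sup_{t_0\le s\le t}\big|[\Phi_{t,s},K^i]\big|.
\end{equation}
Doob's inequality and \eqref{leb} give $\Phi_{t,t_0}=I+\sigma_{t_0}(W_t-W_{t_0})+o(h^{1/2})$. Since $\Phi_{t,s}=\Phi_{t,t_0}\Phi_{s,t_0}^{-1}$,
\[
\sup_{t_0\le s\le t}\big|\Phi_{t,s}-I-\sigma_{t_0}(W_t-W_s)\big|=o(h^{1/2}).
\]
So \eqref{err} is $o(h^{3/2})$, and \eqref{exp1} follows.

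Suppose now that $[\sigma,K^i]=0$ a.e. Then $U_t:=[\Phi_{t,s},K^i]$ solves
\[
dU_t=\{A_tU_t+[A_t,K^i]\Phi_{t,s}\}dt+\sigma_tU_t\,dW_t,\qquad U_s=0.
\]
Thus $U_t=\int_s^t\Phi_{t,s'}[A_{s'},K^i]\Phi_{s',s}\,ds'$, and by \eqref{leb},
\[
\sup_{t_0\le s\le t}\big|[\Phi_{t,s},K^i]-(t-s)[A_{t_0},K^i]\big|=o(h).
\]
So \eqref{err} is $o(h^2)$. Since $\int_{t_0}^t\mu_s(t-s)\,ds=\int_{t_0}^t\rho_s\,ds$, we obtain \eqref{exp2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm-dual}}${}$

\smallskip
\noindent(i) \underline{Reduction}. Let $\fF:=\fF_\varepsilon$ for part (a) and $\fF:=\{F\}$ for part (b). It suffices to find $t_0,y,h$, a set $G$ of positive measure and a compact set $\cK\subset\cO(\fF)$ such that
\begin{equation}\label{goal}
(\xi^1_t,\dots,\xi^m_t)\in\cK\qquad\text{a.e.\ on }G.
\end{equation}
Indeed, after removing a null set from $G$, apply Lemma \ref{lem-fit} with $f=-y/h$ and put
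\[
M^i_t:=M^0_t+\mathbf 1_G\,(S+\theta F^i)(\xi^1_t,\dots,\xi^m_t).
\]
These processes are bounded and progressively measurable. They satisfy \eqref{close} in part (a) and have the required form in part (b). Moreover $\sum_iM^i\xi^i=M^0\xi-\varphi$ and $\sum_iQ^i\xi^i_T=\lambda_0\xi_T$. So the solution of \eqref{team} solves \eqref{dual}. Finally $Y\ne0$, because $0\notin\cK$.

\smallskip
\noindent(ii) \underline{Choice of the constants in part (a)}. One of the following cases occurs. In each, we define a process $\mathsf B$, an exponent $k$ and a process $\kappa$.
\begin{itemize}
\item[1.] (C) fails for $\sigma$. Put $\mathsf B=\sigma$, $k=\frac32$ and $\kappa_t=\int_{t_0}^t\mu_s(W_t-W_s)\,ds$.
\item[2.] (C) holds for $\sigma$ and fails for $A$. Put $\mathsf B=A$, $k=2$ and $\kappa_t=\int_{t_0}^t\rho_s\,ds$.
\item[3.] (C) holds for $\sigma$ and $A$ and fails for $D$. Put $\mathsf B=D$, $k=2$ and $\kappa_t=\int_{t_0}^t\E[\rho_s]\,ds$.
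\end{itemize}
By Fubini's theorem, there is a regular $t_0$ such that, with positive probability, $\mathsf B_{t_0}$ fails to commute with some $K^j$. Choose a matrix $B$ in the support of the law of $\mathsf B_{t_0}$ with $[B,K^j]\neq0$, and take $y$ and $r$ from Lemma \ref{lem-alg}.

In Cases 2 and 3, let $V^h:=[t_1,t_2]\times\Omega$ and $p:=1/2$. In Case 1, for $\tau\in(0,1]$, let $V^h$ be the progressively measurable set of $(t,\omega)\in[t_1,t_2]\times\Omega$ such that
\begin{equation}\label{Vh}
W_t-W_s\ge-\tau\sqrt h\ \text{ for }s\in[t-\tau^2h,t],\qquad W_t-W_s\ge\tau\sqrt h\ \text{ for }s\in[t_0,t-\tau^2h].
\end{equation}
For fixed $t$, this event is independent of $\F_{t_0}$. By time reversal, scaling, the Markov property and the reflection principle, its probability is at least
\[
\bP\Big(\min_{[0,1]}\widetilde W\ge-1,\ \widetilde W_1\ge2\Big)\,\bP\Big(\min_{[0,2]}\widetilde W\ge-\tau\Big)\ge c_0\tau.
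\]
Here $\widetilde W$ is a Brownian motion and $c_0\in(0,1)$ is an absolute constant. We take $\tau:=c_0/32$ and $p:=c_0\tau/2$, so that $2\tau^2=p/8$.

In all cases, then, each section of $V^h$ at a time $t\in[t_1,t_2]$ is independent of $\F_{t_0}$ and has probability at least $2p$. Put $\delta:=p/4$, and choose an event $\Omega_0\in\F_{t_0}$ of positive probability on which $|\mathsf B_{t_0}-B|\le r/8$. In Case 2 we also require
\begin{equation}\label{smallevent}
32\|D\|_\infty\bP(\Omega_0)\le r\delta^2.
\end{equation}
This is possible because $\F_{t_0}$ has no atoms. Finally, let $c_1$ be $\tau\delta/2$, $\delta^2/2$ or $p^2\bP(\Omega_0)/4$ in Cases 1, 2 and 3 respectively. None of these choices depends on $h$.

\smallskip
\noindent(iii) \underline{Choice of $h$ and $G$}. Take one process $e^h$, as in the definition of $o(\cdot)$, that serves for all the error terms in \eqref{exp0}, in the sum of \eqref{exp0} over $i$, and in \eqref{exp1} (Case 1) or \eqref{exp2} (Cases 2 and 3). Let $G_0$ be the set of $(t,\omega)\in V^h$ such that
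\[
\omega\in\Omega_0,\qquad e^h_t\le\frac r2\min\{\delta,c_1\},\qquad\sup_{t_0\le s\le t}|W_t-W_s|\le1.
\]
As $h\to0$, the last two conditions hold on the whole of $[t_1,t_2]$ with probability tending to one. We can therefore fix $h$ so small that $\zeta:=h^{-1}\int_0^T\mathbf 1_{G_0}\,dt$ satisfies $\E[\zeta]\ge p\,\bP(\Omega_0)$.

Take $\Omega_1$ and $\zeta'$ from Lemma \ref{lem-core}, and set $G:=G_0\cap([t_1,t_2]\times\Omega_1)$. This set is progressively measurable, because $\Omega_1\in\F_{t_1}$, and it has positive measure. For $s\in[t_0,t_1]$ we have $\mu_s=\E_s[\zeta']$, so $\rho_{t_1}=h\,\cT\zeta'$. Hence, a.e.\ on $G$,
\begin{equation}\label{rho}
\delta h\le\rho_t\le2h.
\end{equation}

\smallskip
\noindent(iv) \underline{Conclusion of part (a)}. We claim that, a.e.\ on $G$,
\begin{equation}\label{kappa}
c_1h^k\le\kappa_t\le2h.
\end{equation}
The upper bound follows from $0\le\mu\le1$, $h\le 1$ and the definition of $G_0$. For the lower bound we treat the cases in turn.
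\begin{itemize}
\item[1.] By \eqref{Vh} and \eqref{rho}, $\kappa_t\ge\tau\sqrt h\,(\rho_t-2\tau^2h)\ge\tau\delta h^{3/2}/2$.
\item[2.] The function $\rho$ is non-negative and $1$-Lipschitz with $\rho_{t_0}=0$. So $\kappa_t\ge\rho_t^2/2\ge\delta^2h^2/2$.
\item[3.] On $[t_0,t_1]$ we have $\E[\rho_s]=(s-t_0)\E[\zeta']$. So $\kappa_t\ge h^2\E[\zeta']/2\ge c_1h^2$.
\end{itemize}

We now check \eqref{near} a.e.\ on $G$, with $x^i=\xi^i_t$, $\rho=\rho_t$ and $\kappa=\kappa_t$. First, $|\xi_t-\rho_ty|\le he^h_t\le r\rho_t$. Next, $\Delta^i_t-\kappa_t[B,K^i]y$ is a sum of at most three terms:
\begin{itemize}
\item the error term in \eqref{exp1} or \eqref{exp2}, of norm at most $h^ke^h_t\le r\kappa_t/2$;
\item the term $\kappa_t[\mathsf B_{t_0}-B,K^i]y$, of norm at most $r\kappa_t/4$;
\item in Case 2, the term of \eqref{exp2} that contains $D_{t_0}$. As $\mu\le\mathbf 1_{\Omega_0}$, its norm is at most $4\|D\|_\infty\bP(\Omega_0)h^2$, which is at most $r\kappa_t/4$ by \eqref{smallevent}.
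\end{itemize}
In Case 3 the term containing $A_{t_0}$ vanishes, since $[A_{t_0},K^i]=0$ a.s.\ by \eqref{leb}.

Let $\cK$ be the set of $\bx$ that satisfy \eqref{near} for some $\rho\in[\delta h,2h]$ and $\kappa\in[c_1h^k,2h]$. It is compact, and it is contained in $\cO(\fF_\varepsilon)$ by Lemma \ref{lem-alg}. This proves \eqref{goal}.

\smallskip
\noindent(v) \underline{Part (b)}. We may take $|y|=1$. Since $y\cdot\sum_iF^iK^iy<0$, there is $r>0$ such that $\bx\in\cO(\{F\})$ whenever $\rho>0$ and $|x^i-\rho K^iy|\le r\rho$ for all $i$. Take any regular $t_0$, and repeat step (iii) with $V^h=[t_1,t_2]\times\Omega$, $\Omega_0=\Omega$, $p=1/2$ and $c_1=\delta=1/8$, using only \eqref{exp0}. Then \eqref{rho} holds and $|\xi^i_t-\rho_tK^iy|\le r\rho_t$ a.e.\ on $G$. These inequalities define a compact subset of $\cO(\{F\})$, so \eqref{goal} holds. \qed

\section{The nonzero-sum game: a necessary and sufficient condition}

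We return to the game \eqref{state}--\eqref{cost}. The admissible controls are the square-integrable processes. A profile $u$ is a NEP if no player can lower her cost by changing only her own control. By \emph{data} we mean a triple $(x,\alpha,\beta)$, where $x\in\R^n$ and $\alpha,\beta$ are bounded $\R^n$-valued processes. Assumption (N) is used only where it is stated.

We call the weights \emph{monotone} if, for a.e.\ $t$ and all square-integrable random vectors $\vartheta$ and $\vartheta'$ that are $\F_T$- and $\F_t$-measurable respectively,
\begin{equation}\label{mono}
\E[\vartheta\cdot\bar Q\vartheta]+\E[\vartheta]\cdot\bar R\,\E[\vartheta]\ge0,\qquad
\E[\vartheta'\cdot\bar M_t\vartheta']+\E[\vartheta']\cdot\bar\Gamma_t\E[\vartheta']\ge0.
\end{equation}
We call them \emph{strictly monotone} if $R^i=\Gamma^i=0$ for all $i$ and hypothesis (H2)(ii) of \cite{CDH} holds, that is,
\begin{equation}\label{strict}
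x\cdot\bar Qx\ge\eta_1|x|^2,\qquad x\cdot\bar M_tx\ge\eta_2|x|^2\qquad\text{for some }\eta_1,\eta_2>0\text{ and all }x,t.
\end{equation}
Note that \eqref{strict} implies \eqref{mono} as soon as $|\bar R|\le\eta_1$ and $|\bar\Gamma_t|\le\eta_2$.

Let $b_i$ be the bilinear form
\[
b_i(U,U'):=\E[U_T\cdot Q^iU'_T]+\E[U_T]\cdot R^i\E[U'_T]+\langle U,M^iU'\rangle+\int_0^T\E[U_t]\cdot\Gamma^i_t\E[U'_t]\,dt.
\]
We have $X^u=X^0+\cL(\sum_iC^iu^i)$, where $X^0$ is the uncontrolled state. The derivative of $J_i$ with respect to $u^i$ in a direction $w$ is therefore
\begin{equation}\label{deriv}
\partial_iJ_i(u)[w]=\E\int_0^Tw_t\cdot N^iu^i_t\,dt+b_i\big(\cL(C^iw),X^u\big).
\end{equation}
Since $J_i$ is convex in $u^i$, a profile is a NEP exactly when all these derivatives vanish.

The first proposition is the existence theorem of \cite{CDH} without the smallness of $D$. It is what the $L^2$-monotonicity of \cite{BYZ,ARY} leads one to expect. We give a short proof by the Hilbert space method of \cite{LR}.

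\begin{proposition}\label{prop-suff}
If {\rm(C)} holds and the weights are monotone, then the game has a unique NEP for all data.
\end{proposition}

\begin{proof}
For $v\in\cH$, let $p^i(v)\in\cH$ represent the functional $z\mapsto b_i(\cL z,X^0+\cL v)$. By \eqref{deriv}, $u$ is a NEP if and only if
\[
u^i=-(N^i)^{-1}(C^i)^\top p^i(v)\ \text{ for all }i,\qquad\text{where }v=\sum_iC^iu^i.
\]
So the NEPs are in bijection with the solutions $v$ of $v+\sum_iK^ip^i(v)=0$, that is, of
\[
a(z,v):=\langle z,v\rangle+\sum_ib_i\big(\cL(K^iz),\cL v\big)=-\sum_ib_i\big(\cL(K^iz),X^0\big)\qquad\text{for all }z\in\cH.
\]
The form $a$ is bounded. Under (C) we have $\cL(K^iz)=K^i\cL z$, so \eqref{mono} gives $a(v,v)\ge\|v\|^2$. The Lax--Milgram theorem completes the proof.
\end{proof}

If (N) holds and all players have the same weights, then $a(v,v)=\|v\|^2+b_1(\cL v,\cL v)$. In that case the same proof works without (C).

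The second proposition explains the role of the system \eqref{dual}.

\begin{proposition}\label{prop-obs}
Suppose that \eqref{dual} has a solution with $Y\ne0$. Then the linear functional
\[
\ell(x,\alpha,\beta):=Y_0\cdot x+\langle Z,\alpha\rangle+\langle Y,\beta\rangle
\]
is not identically zero, and the game has no NEP when $\ell(x,\alpha,\beta)\ne0$. For such data there is even $\delta_0>0$ such that, at every profile, some player can lower her cost by at least $\delta_0$.
\end{proposition}

\begin{proof}
The choice $x=0$, $\alpha=0$, $\beta=Y/(1+|Y|)$ gives $\ell>0$. Let $w^i:=(N^i)^{-1}(C^i)^\top Y$, so that $\cL(C^iw^i)=\xi^i$. For any profile $u$, It\^o's formula for $Y\cdot X^u$ gives
\[
-\sum_ib_i(\xi^i,X^u)=Y_0\cdot x+\langle Z,\alpha\rangle+\Big\langle Y,\beta+\sum_iC^iu^i\Big\rangle.
\]
By \eqref{deriv}, this means that
\[
\sum_i\partial_iJ_i(u)[w^i]=-\ell(x,\alpha,\beta)\qquad\text{for every }u.
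\]
So $|\partial_iJ_i(u)[w^i]|\ge|\ell|/m$ for some $i$. The second derivative of the quadratic functional $J_i$ in the direction $w^i$ does not depend on $u$. Let $c_2>0$ bound it for all $i$. Moving along $w^i$ then saves player $i$ at least $\delta_0:=\ell^2/(2m^2c_2)$.
\end{proof}

Combining these propositions with Theorem \ref{thm-dual} gives the characterization.

\begin{theorem}\label{main}
Assume {\rm(N)}. Fix $T>0$ and bounded progressively measurable processes $A,D,\sigma$. The following statements are equivalent.
\begin{itemize}
\item[(i)] The commutation condition {\rm(C)} holds.
\item[(ii)] For all monotone weights and all data, the game has a unique NEP.
\item[(iii)] For all strictly monotone weights and all data, the game has a NEP.
\end{itemize}
More precisely, suppose that {\rm(C)} fails and let $\varepsilon,\eta>0$. Then there are bounded random strictly monotone weights with
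\[
\eta_1,\eta_2\ge\eta,\qquad Q^1=\dots=Q^m,\qquad M^i_t\le(1+\varepsilon)M^j_t\quad\text{for all }i,j,t,
\]
for which the game has no NEP unless the data lie in a closed hyperplane.
\end{theorem}

\begin{proof}
Proposition \ref{prop-suff} shows that (i) implies (ii), and (ii) clearly implies (iii). If (C) fails, apply Theorem \ref{thm-dual}(a) with $\lambda_0\ge\eta$, and then Proposition \ref{prop-obs}. This proves the last assertion, and shows that (iii) implies (i).
\end{proof}

For large $\eta$, the smallness hypotheses of \cite[Theorem 3.3]{CDH} reduce to the bound $\sqrt2/2$ on the norm of $D$. When this bound holds, our counterexamples satisfy every hypothesis of that theorem except commutation.

\begin{remark}\label{rem-norm}${}$
\begin{itemize}
\item[(i)] \emph{General gains.} Condition \eqref{strict} forces $K:=\sum_iK^i$ to be invertible, and the change of state $x\mapsto K^{-1/2}x$ then produces (N). In the original coordinates, Theorem \ref{main} reads as follows. The game has a NEP for all data and all weights such that $K^{-1}\bar Q$, $K^{-1}\bar R$, $K^{-1}\bar M$, $K^{-1}\bar\Gamma$ satisfy \eqref{mono} if and only if $A,D,\sigma$ commute a.e.\ with every $K^iK^{-1}$.

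Dividing $J_i$ by $\theta_i>0$ multiplies $K^i$ by $\theta_i$ and leaves $\bar Q,\bar R,\bar M,\bar\Gamma$ unchanged. So the equivalence of (i)--(iii) holds as stated whenever $I$ is a combination of the $K^i$ with positive coefficients.Some normalization is needed: a single player always has an optimal control, whether or not $A$ commutes with $K^1$. We make no claim of necessity for \eqref{strict} in other scalar products.

\item[(ii)] \emph{Maximality of monotonicity.} Assume (N). Let $\mathfrak C$ be a convex cone of tuples of non-negative matrices which contains $(S,\dots,S)$ for all $S>0$. Suppose that, for one choice of $T,A,D,\sigma$, a NEP exists for all data whenever $R^i=\Gamma^i=0$ and both $(Q^i)_i$ and $(M^i_t)_i$ take values in $\mathfrak C$. By Theorem \ref{thm-dual}(b) and Proposition \ref{prop-obs}, $x\cdot\sum_iK^iF^ix\ge0$ for all $x$ and all $F\in\mathfrak C$.

\item[(iii)] \emph{Scope.} Theorem \ref{main} concerns the whole class of monotone weights. A particular game may well have a NEP without (C). The weights that we construct are random and depend on time, and we have not determined when deterministic weights are enough.
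\end{itemize}
\end{remark}

\begin{remark}\label{rem-gamma}
The statement of \cite[Theorem 3.3]{CDH} places no condition on $\bar\Gamma$, which is absent from the aggregated equation used there. Some condition, such as \eqref{mono}, is needed. Take
\[
n=m=2,\quad C^i=e_i,\quad N^i=1,\quad A=D=\sigma=0,\quad Q^i=M^i=I,\quad R^i=0,
\]
and $\Gamma^i=g_ig_i^\top$ with $g_1=(1,-3)^\top$ and $g_2=(-3,1)^\top$. For $T=3\pi/4$, the system \eqref{dual} has the solution $Y_t=\cos t\,(e_1+e_2)$, $Z=0$, $\xi^i_t=\sin t\,e_i$. So there is no NEP when $\beta=0$ and $x_1+x_2\ne0$.
\end{remark}

\begin{example}[No equilibrium under an arbitrarily slow rotation of the mean]
In this example the weights are constant and explicit. Let $T>0$ and $d\ne0$ be arbitrary, and consider
\[
dX^1_t=\{u^1_t-d\,\E[X^2_t]\}dt+dW_t,\qquad dX^2_t=\{u^2_t+d\,\E[X^1_t]\}dt+dW_t,
\]
with $N^i=1$, $M^i=I$ and $R^i=\Gamma^i=0$. Here $K^i=e_ie_i^\top$, $A=\sigma=0$, and $e^{tD}$ is the rotation by the angle $td$.

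Put $Y_t:=\cosh t\;e^{(t-T)D}e_1$, $Z:=0$ and $\xi^i:=\cL(K^iY)$. Then $\xi^1_t+\xi^2_t=\sinh t\;e^{(t-T)D}e_1$. Since $D^\top=-D$, the differential equation for $Y$ in \eqref{dual} holds. The matrix $K^1-K^2$ anticommutes with $D$, so
\[
\xi^1_T-\xi^2_T=\int_0^T\cosh s\;e^{2(T-s)D}e_1\,ds=\binom ab,
\]
where
\[
a=\frac{\sinh T+2d\sin(2Td)}{1+4d^2},\qquad b=\frac{2d\,(\cosh T-\cos(2Td))}{1+4d^2}\ne0.
\]
Set $w:=e^T/b$, $q:=wa/\sinh T$, $L:=1+2(|q|+|w|)^2$ and
\[
Q^1:=\begin{pmatrix}1&q-w\\q-w&L\end{pmatrix},\qquad Q^2:=\begin{pmatrix}1&q+w\\q+w&L\end{pmatrix}.
\]
Both matrices are positive definite. The symmetric part of $\bar Q$ is $\left(\begin{smallmatrix}1&q\\q&L\end{smallmatrix}\right)\ge\frac12I$, so \eqref{strict} holds with $\eta_1=\frac12$ and $\eta_2=1$. Finally,
\[
Q^1\xi^1_T+Q^2\xi^2_T=\binom{\sinh T-wb}{q\sinh T-wa}=\binom{-\cosh T}{0}=-Y_T.
\]
Thus $(\xi^1,\xi^2,Y,0)$ solves \eqref{dual}. By Proposition \ref{prop-obs}, there is no NEP unless the initial state satisfies $x_1\cos(Td)=x_2\sin(Td)$.

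For $|d|\le1/4$, the only hypothesis of \cite[Theorem 3.3]{CDH} that fails is the commutation of $D$ with the gains. If the same weights are kept and $D$ is replaced by any diagonal matrix, however large, Proposition \ref{prop-suff} gives a unique NEP from every initial state.
\end{example}

\end{document}
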